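# A Devil's Staircase in the Memory Cost of Search with Noisy Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In the noisy predecessor problem, an unknown index $N$ must be found, with failure probability at most $Q<1/2$, from comparisons that are wrong independently with a known, fixed probability $0<p<1/2$. For an unbounded domain, Gan, Wirth and Zhang [SWAT 2022] give the leading term of the expected query complexity as $(1-Q)\log_2 N/(1-H(p))$. We ask how much such a search has to remember. We model an algorithm as a randomized branching program, with cycles and arbitrary transition probabilities, and count its nodes.

Our first result is that, on $n$ items and for fixed $p$ and $Q$, the least number of nodes is $\omega n+O(1)$, where $\omega$ is the rotation number of an explicit circle map. On an unbounded domain, $\omega$ is the infimum of the average number of nodes per index. As a function of $Q$, it is a devil's staircase: it is continuous and monotone, with a plateau at every rational value in its range.

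Our second result is the exact trade-off between memory and the leading term of the expected cost, for every memory budget and every $Q<1/2$ strictly above the threshold for that budget. For an integer average of $k$ nodes per index and $\Gamma=(1-p)/p$, the threshold is $2/(\Gamma^k+1)$, and the infimum of the coefficient of $\log_2N$ is
$$\frac{1-Q}{1-H(p)}\cdot\frac{\Gamma^k+1}{\Gamma^k-1}.$$
Between queries, our algorithm retains only the index it is about to query and one of $k+1$ states.

**Keywords and phrases** Noisy binary search, unbounded search, finite memory, rotation number

## 1 Introduction

The *predecessor problem* asks for the position $N\ge1$ of the last entry of a sorted sequence that does not exceed a given value. We call $N$ the *target*. A query at index $i$ has true answer *right* if $N\ge i$, and *left* otherwise.

**The Noisy and UnboundedNoisy Settings.** Each answer is reversed independently with a known probability $0<p<1/2$. An algorithm has *failure probability* at most $Q$ if, for every target $N$, it halts and outputs $N$ with probability at least $1-Q$. In NOISY the target lies in $\{1,\dots,n\}$, and in UNBOUNDEDNOISY it is any positive integer. Throughout, $p$ and $0<Q<1/2$ are fixed, logarithms are binary, $H$ is the binary entropy, and
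$$C=1-H(p),\qquad \Gamma=(1-p)/p .$$
If an algorithm makes $\tau$ queries, its *leading constant* is $\limsup_{N\to\infty}\mathbb E_N[\tau]/\log N$. Gan, Wirth and Zhang [10] identify the optimal leading constant as $(1-Q)/C$.

**The Limited-Memory Setting.** One motivation in [10] is local computation over a distributed domain. There, whatever the search remembers must travel with it from index to index. Without noise, nothing needs to travel, because the strategy of Bentley and Yao [2] can be stored as a binary search tree. The algorithm of [10], in contrast, maintains a table of weights. We ask how much memory noise makes necessary, and how many queries a shortage of memory costs.

▶ **Definition 1.** *A **searcher** has a countable set of nodes, each labelled by an index. It has an initial distribution over nodes and outputs, and one further such distribution for each node and each answer. At a node, it queries the label and moves according to the distribution for the answer received. On reaching an output, it halts.*

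*Let $w_i$ be the number of nodes labelled $i$. The **size** of the searcher is $\sum_iw_i$, its **width** is $\sup_iw_i$, and its **density** is $\limsup_{n}\frac1n\sum_{i\le n}w_i$.*

A node is a complete configuration of the algorithm at the moment of a query. Thus size $M$ corresponds to $\log M$ bits in total, and width $w$ corresponds to $\log w$ bits besides the current index. The transition tables are read-only and are not charged. Coin tosses are free, but remembering them is not.

### 1.1 Our contributions

Our answers are expressed through one function. Let $G(z)=1/(1+\Gamma^{-2z})$, a logistic distribution function, and for real $y<y'$ put
$$\mu(y,y')=\max_{x\in\mathbb Z}\,\bigl[G(y'-x)-G(y-x)\bigr].\tag{1}$$
For $0<s<1$, let $T_s(y)$ be the unique $y'>y$ with $\mu(y,y')=s$. Since $T_s(y+1)=T_s(y)+1$, this defines a map of the circle $\mathbb R/\mathbb Z$. Its *rotation number* is
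$$\omega(s)=\lim_{m\to\infty}T_s^m(0)/m .$$

Informally, lay the nodes along a line in order of their labels, so that target $N$ sits at the integer $w_1+\dots+w_N$. A searcher can do no better than to observe this integer through logistic noise. Every target then needs its own interval of probability $1-Q$, and $T_{1-Q}$ packs these intervals greedily.

#### Bounded search

▶ **Theorem 2.** *In NOISY with $n\ge2$ items, the least size of a searcher with failure probability at most $Q$ lies between $(n-2)\,\omega(1-Q)-1$ and $n\,\omega(1-Q)+3$.*

The next result describes the coefficient. Write $\phi(L)=(\Gamma^L-1)/(\Gamma^L+1)$.

▶ **Theorem 3.** *The function $\omega$ is continuous and nondecreasing, maps $(0,1)$ onto $(0,\infty)$, and satisfies*
$$0\le\omega(s)-\log_\Gamma\frac{1+s}{1-s}\le1 .$$
*It takes each positive rational value on a closed interval of positive length, and each positive irrational value exactly once. For an integer $k\ge1$,*
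$$\omega(s)=k\iff \frac{\phi(k-1)+\phi(k+1)}2\le s\le\phi(k).$$

For example, when $p=1/4$, the least size is $2n+O(1)$ precisely for $1/5\le Q\le2/7$.

#### Unbounded search

For a real budget $S>0$, define $\sigma(S)=\max\{s:\omega(s)\le S\}$. By Theorem 3, $\omega(\sigma(S))=S$, and $\sigma(k)=\phi(k)$ for integers $k$.

▶ **Theorem 4.** *Suppose that $1/2<1-Q\le s<\sigma(S)$. In UNBOUNDEDNOISY there is a searcher, **LocateWalk**, with density $S$, width at most $\lceil S\rceil+1$ and failure probability at most $Q$, whose expected cost for each target $N\ge2$ is at most*
$$\frac{1-Q}{s\,C}\log N+O(\log^{2/3}N).$$
*The hidden constant depends on $p$, $S$ and $s$.*

▶ **Theorem 5.** *If a searcher for UNBOUNDEDNOISY has density at most $S$ and failure probability at most $Q<1/2$, then $S\ge\omega(1-Q)$, and its leading constant is at least $(1-Q)/(\sigma(S)\,C)$.*

Theorems 3, 4 and 5 together give the following.

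▶ **Corollary 6.** *In UNBOUNDEDNOISY with failure probability at most $Q<1/2$, the infimum of the density is $\omega(1-Q)$. If $1-Q<\sigma(S)$, the infimum of the leading constant at density at most $S$ is $(1-Q)/(\sigma(S)\,C)$. For an integer $S=k$ and $2/(\Gamma^k+1)<Q<1/2$, this equals*
$$\frac{1-Q}{1-H(p)}\cdot\frac{\Gamma^k+1}{\Gamma^k-1}.$$

Hence no searcher of finite density has the leading constant $(1-Q)/C$, but the gap closes exponentially fast in the density.

### 1.2 Application to local search

A searcher of bounded width is a routing scheme: each index stores a table, and the search is a token that hops between indices. If $2p<Q<1/2$, Theorem 4 with $S=1$ shows that the token needs only one bit besides the value sought. Its leading constant can be made arbitrarily close to $1/(1-2p)$ times the unrestricted optimum. This is an asymptotic statement, and we have not optimized the hidden constants.

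## 2 Related Work

Querying the median of a posterior distribution goes back to Horstein [13] and to Burnashev and Zigangirov [5]. Feige et al. [9] use a random walk on a search tree, which needs little memory but loses a constant factor in queries. Ben-Or and Hassidim [1] obtain the factor $1-Q$ by giving up at the start with a suitable probability, a device that we also use. Dereniowski, Łukasiewicz and Uznański [8] sharpen the lower-order terms, and Gu and Xu [11] determine the expected cost in NOISY up to a factor $1+o(1)$. Memory is an explicit concern for Chiu and Javidi [6], whose algorithms store $O(\log n)$ posterior weights. Table 1 places our result among these bounds.

**Table 1** Expected query complexity for fixed $p$ and $Q$.

| Problem | Memory restriction | Leading term | Source |
|---|---|---|---|
| NOISY | none | $(1-Q)C^{-1}\log n$ | [1, 11] |
| UNBOUNDEDNOISY | none | $(1-Q)C^{-1}\log N$ | [10] |
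| UNBOUNDEDNOISY | density $S$, with $\sigma(S)>1-Q$ | $(1-Q)(\sigma(S)C)^{-1}\log N$, as an infimum | Corollary 6 |

The closest earlier work on memory is that of Hellman and Cover [12], who solve finite-memory testing between two hypotheses; see also [7] and the survey [4]. Lemma 14 is their likelihood-ratio bound, adapted to machines that halt. Making decisions through rare random transitions is also their idea. Oommen [15] locates a point by a random walk on a line driven by noisy comparisons. Berg, Ordentlich and Shayevitz [3] estimate a bias by arranging small testing machines along a line. Our algorithm **Walk** belongs to this family.

Applied to adjacent targets, the Hellman–Cover bound already gives size $\Omega(n\log Q^{-1})$. To our knowledge, the exact coefficient, its description by a circle map, and the trade-off with query complexity are new.

## 3 Bounded Search with Limited Memory

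We first study $T_s$, and then turn one of its orbits into a searcher.

### 3.1 Preliminary: Rotation Numbers

▶ **Fact 7** (see [14, Chapter 11]). *Let $T:\mathbb R\to\mathbb R$ be continuous and strictly increasing, with $T(y+1)=T(y)+1$.*

1. *The limit $\omega=\lim_m T^m(y)/m$ exists and does not depend on $y$. Moreover, $|T^m(y)-y-m\omega|<1$ for all $y$ and all $m\ge0$.*
2. *For integers $r$ and $m\geq1$, $\omega=r/m$ if and only if $T^m(y)=y+r$ for some $y$.*
3. *The number $\omega$ is nondecreasing in $T$ and continuous under uniform convergence. If $\omega$ is irrational, every such map that exceeds $T$ everywhere has a strictly larger rotation number.*

The density $G'$ is even and strictly decreasing on $[0,\infty)$. Hence the bracket in (1) decreases as $x$ moves away from the midpoint $(y+y')/2$, and the maximum is attained at a nearest integer. That integer is at distance between $0$ and $1/2$ from the midpoint. Since $G(z)=(1+\phi(2z))/2$, for each $L>0$ we get
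$$\{\mu(y,y+L):y\in\mathbb R\}=\Bigl[\tfrac12\bigl(\phi(L-1)+\phi(L+1)\bigr),\ \phi(L)\Bigr].\tag{2}$$

The function $\mu(y,y')$ is continuous and strictly decreasing in $y$. It increases strictly from $0$ to $1$ as $y'$ runs over $(y,\infty)$, and it is unchanged when both arguments grow by $1$. Therefore $T_s(y)$ is well defined, jointly continuous, and strictly increasing in both $s$ and $y$, and Fact 7 applies to it.

**Proof of Theorem 3.** Continuity and monotonicity follow from Fact 7(3), which also shows that no irrational value is taken twice. Let $L=\log_\Gamma\frac{1+s}{1-s}$, so that $\phi(L)=s$. By (2), $L\le T_s(y)-y\le L+1$ for all $y$, which gives the bounds on $\omega(s)$. By Fact 7(2), $\omega(s)=k$ exactly when $\mu(y,y+k)=s$ for some $y$. So (2) also gives the integer plateaus.

Now fix a positive rational $r/m$. For each $y$, the value $T_s^m(y)$ increases continuously from $y$ to $\infty$ as $s$ runs over $(0,1)$. Hence some $s(y)$ satisfies $T^m_{s(y)}(y)=y+r$, and $\omega(s(y))=r/m$. It follows that $\omega$ is onto $(0,\infty)$ and that its level sets are closed intervals. If the level set of $r/m$ were a single point $s$, then $T_s^m$ would be a translation. We show that it is not even differentiable.

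The midpoint $c(y)=(y+T_s(y))/2$ is an increasing bijection of $\mathbb R$. For an integer $x$, on the interval where $|c(y)-x|\le1/2$, we have $G(T_s(y)-x)-G(y-x)=s$. On this interval, therefore,
$$T_s'(y)=G'(y-x)\big/G'(T_s(y)-x)>0 .$$
This ratio exceeds $1$ when $c(y)>x$, and is below $1$ when $c(y)<x$. So where $c(y)$ is a half-integer, the left derivative of $T_s$ strictly exceeds the right derivative. Elsewhere the two agree. By the chain rule for one-sided derivatives, the left derivative of $T_s^m$ strictly exceeds its right derivative wherever $c(y)$ is a half-integer. ◀

### 3.2 Algorithm Walk

Fix a parameter $s_0\in(1/2,1)$, and write $T=T_{s_0}$ and $\omega=\omega(s_0)$. If $\omega$ is an integer, choose $y_0$ with $T(y_0)=y_0+\omega$. Otherwise take $y_0=0$. For $j\ge1$, put
$$y_j=T^j(y_0),\qquad x_j=\lfloor(y_{j-1}+y_j+1)/2\rfloor .$$
As $x_j$ is an integer nearest to the midpoint,
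$$G(y_j-x_j)-G(y_{j-1}-x_j)=s_0.\tag{3}$$

▶ **Lemma 8.** *For all $j\ge1$, we have $y_{j-1}<x_j<y_j$ and $1\le x_{j+1}-x_j\le\lceil\omega\rceil$.*

**Proof.** The first claim follows from (3) and $s_0>1/2=G(0)$. It implies $x_j<x_{j+1}$. Let $k=\lceil\omega\rceil$. If $\omega=k$, every step of the orbit has length $k$. If $\omega<k$, every step is shorter than $k$, since $T(y)\ge y+k$ would give $T^m(y)\ge y+mk$ for all $m$. So consecutive midpoints differ by at most $k$, and so do their roundings. ◀

The nodes of **Walk** are the integers $v\ge x_1$. Node $v$ is labelled by the least $j$ with $v\le x_j$. In NOISY we keep only the nodes $v\le x_n$. The algorithm also has *halting probabilities* $\beta_j\in(0,1]$, chosen later.

**Algorithm 1** One step of **Walk** from node $v$. A move to a missing node leaves $v$ unchanged.

```
1: j ← the label of v; query index j
2: if the answer is left then v ← v − 1
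3: else
4:     if v = x_j then with probability β_j halt and output j
5:     v ← v + 1
```

By Lemma 8 and Fact 7(1), the unbounded version has density $\omega$ and width at most $\lceil\omega\rceil$. Define the symmetric matrix
$$K_{ij}=\Gamma^{-|x_i-x_j|}\le\Gamma^{-|i-j|}.$$

▶ **Lemma 9.** *If the target is $N$ and **Walk** starts at node $x_N$, it outputs $N$ with probability at least $\beta_N/(K\beta)_N$.*

**Proof.** Consider the *free walk*, in which Line 4 is omitted. The answer is *right* with probability $1-p$ at nodes $v\le x_N$, and with probability $p$ at all other nodes. The free walk is therefore reversible with respect to the finite measure
$$\pi(v)=\Gamma^{v-x_N}\quad(v\le x_N),\qquad \pi(v)=\Gamma^{x_N+1-v}\quad(v>x_N).$$
Since $\pi(x_N)=1$, an excursion from $x_N$ visits $v$ an expected $\pi(v)$ times. The expected number of answers *right* at node $x_j$ in one excursion is thus $(1-p)K_{Nj}$.

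Restore Line 4. An excursion outputs $j$ with probability at most $(1-p)K_{Nj}\beta_j$. For $j=N$ equality holds, because this output occurs at the first step. Excursions are repeated independently until one of them halts, and the claim follows. ◀

▶ **Lemma 10.** *There is a positive sequence $b$ with $Kb\le b/s_0$.*

**Proof.** Put $X_j=\Gamma^{2x_j}$ and $Y_j=\Gamma^{2y_j}$. Define
$$R_0=1,\qquad R_j=R_{j-1}\frac{X_j+Y_{j-1}}{X_j+Y_j},\qquad b_j=\Gamma^{x_j}(R_{j-1}-R_j)>0 .$$
Then $b_j\Gamma^{-x_j}=R_{j-1}-R_j$ and $b_j\Gamma^{x_j}=Y_jR_j-Y_{j-1}R_{j-1}$. Both sums below telescope, so
$$(Kb)_N=\Gamma^{-x_N}\sum_{j\le N}b_j\Gamma^{x_j}+\Gamma^{x_N}\sum_{j>N}b_j\Gamma^{-x_j}\le\Gamma^{-x_N}R_N(Y_N+X_N).$$
Also $b_N=\Gamma^{x_N}R_N(Y_N-Y_{N-1})/(X_N+Y_{N-1})$. Therefore
$$\frac{b_N}{(Kb)_N}\ge\frac{X_N(Y_N-Y_{N-1})}{(X_N+Y_N)(X_N+Y_{N-1})}=\frac{Y_N}{X_N+Y_N}-\frac{Y_{N-1}}{X_N+Y_{N-1}},$$
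which equals $s_0$ by (3). ◀

### 3.3 Proof of the Upper Bound in Theorem 2

By continuity, choose $s_0>1-Q$ with $n\,\omega(s_0)\le n\,\omega(1-Q)+1$. The size of **Walk** is
$$x_n-x_1+1<y_n-y_0+1<n\,\omega(1-Q)+3.$$
Start at $x_1$, with $\beta=\varepsilon b$. As $\varepsilon\to0$, the probability of halting before reaching $x_N$ tends to $0$ for each of the finitely many targets. From $x_N$, Lemmas 9 and 10 give success probability at least $s_0$. So a sufficiently small $\varepsilon$ gives failure probability at most $Q$. ◀

## 4 Approximate Unbounded Search Without Memory

**Walk** is accurate but slow. We now construct a fast searcher that delivers it close to the target. This searcher has at most one node per index, so the current index determines its whole state.

▶ **Lemma 11.** *For each $\delta>0$ there are a constant $A\geq1$ and a searcher, **Locate**, of width $1$ and density $0$, with the following properties. For every target $N$, it halts almost surely, with an output $\hat N$, and*

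1. *$|\hat N-N|\le A\log\log(N+3)$ with probability at least $1-\delta$;*
2. *its expected cost is at most $C^{-1}\log N+O(\log^{2/3}(N+1))$;*
3. *$\mathbb E[\log\hat N]=O(\log(N+1))$.*

During the construction we allow any integer as a label. At a label $i\le0$, the true answer is always *right*. Such nodes are afterwards replaced by coin tosses and absorbed into the transitions.

Let $r_0$ be a large integer, depending on $p$ and $\delta$, and let $h_0=r_0^2$. A *window of level $h$* is an interval $[u,u+3\cdot4^h)$, where $u$ is a multiple of $4^h$. It is *final* if $h<h_0$ or $|u|>2^{2^{4^h}}$, and *active* otherwise.

**Locate** is assembled from finite decision trees. Each node has a level $h\ge h_0$ and a real *aim*. Its label is an odd multiple of $2^h$ within distance $\Delta_h=2^{3h/2}$ of the aim. The analysis holds for every such choice of labels, and we use this freedom at the end to make them distinct.

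For an active window $W=[u,u+3\cdot4^h)$, put
$$k=\lfloor h/8\rfloor,\qquad h'=h+2-\lfloor(Ck-k^{2/3})/2\rfloor .$$
When $h_0$ is large, $15h/16\le h'\le(1-C/20)h$, and in particular $4^{h'}>4\Delta_h$. The tree **Shrink**$(W)$ runs Horstein's rule [13] and then searches a short list of candidates, following the two-stage pattern of [8, 10].

**Algorithm 2** **Shrink**$(W)$.

```
1: f ← the uniform probability density on W;  Z ← {u}
2: repeat k times
3:     query a label i aimed at the median of f; add i to Z
4:     multiply f by 2(1−p) on the side of i named by the answer,
       and by 2p on the other side (i belongs to the right side)
5: M ← the multiples of 4^h' within distance 2·4^h' of Z
6: g ← the predecessor of the target in M, found by binary search
       (min M if the search finds none)
7: return the window [g − 4^h', g + 2·4^h')
```

In Line 6, each comparison with a candidate is a majority vote of $O(\log k)$ queries aimed at that candidate. We take enough queries that the vote errs with probability at most $k^{-3}$ whenever their true answers agree. No candidate is compared twice.

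▶ **Lemma 12.** ***Shrink**$(W)$ has at most $2^{h/4}$ nodes, and depth at most $2(h-h')/C+O(h^{2/3})$. If $N\in W$, the returned window contains $N$ with probability $1-O(h^{-2})$.*

**Proof.** Since $|M|=O(k)$, the depth is $k+O(\log^2k)$. This gives the first two bounds.

An update at the exact median would preserve $\int f$. After $t$ updates, $f\le2^t4^{-h}$, so missing the median by $\Delta_h$ increases $\int f$ by at most $2\Delta_h2^t4^{-h}$. At the end, therefore, $\int f\le1+2^{k+1-h/2}\le2$.

The quantity $\log(|W|f(N))$ is a sum of $k$ independent bounded variables of mean $C$. By Hoeffding's inequality, it is at least $Ck-k^{2/3}$, except with probability $\exp(-\Omega(k^{1/3}))$. Assume this, and let $z$ be the largest element of $Z$ with $z\le N$. As $f$ is constant on $[z,N]$, we get $N-z\le2/f(N)\le4^{h'}$.

At most one candidate lies within $\Delta_h$ of $N$. For every other candidate, all queries aimed at it have the same true answer as the candidate itself. Except with probability $O(k^{-3}\log k)$, all votes on those candidates are correct. The comparisons then agree with a noiseless search for some $N'$ with $|N'-N|\le\Delta_h+1$. The largest multiple of $4^{h'}$ not exceeding $N'$ is within $2\cdot4^{h'}$ of $z$. It is therefore a candidate, and it equals $g$. Hence the returned window contains $N$. ◀

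**Proof of Lemma 11.** **Locate** first *climbs*. For $r=r_0,r_0+1,\dots$, it takes a majority vote of $O(\log r)$ queries of level $r^2$, aimed at $2\cdot4^{r^2}$. The vote errs with probability at most $r^{-2}$ when the true answers agree. Let $\rho$ be the first $r$ whose vote is *left*. Starting from $[0,3\cdot4^{\rho^2})$, the searcher then *descends*, applying **Shrink** until it obtains a final window $[u,u+3\cdot4^h)$. It outputs $\hat N=\max(u,1)$. There is one tree for each climbing vote and one for each active window, however that window was reached.

*Width and density.* Within $\Delta_h$ of any aim there are at least $2^{h/2}-1$ odd multiples of $2^h$. The aims in **Shrink**$(W)$ lie within $4^h$ of $W$. So only $O(1)$ trees of level $h$, with $O(2^{h/4})$ nodes in total, compete for these labels. We can therefore choose distinct labels greedily, parents before children. Different levels use disjoint sets of labels, so the width is $1$.

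Each level has finitely many nodes. For any $h$, all but finitely many labels are thus multiples of $2^h$. Hence the density is $0$.

*Accuracy.* The climb ends with $N\ge3\cdot4^{\rho^2}$ with probability at most $\sum_{r\ge r_0}r^{-2}$. The descent meets each level at most once, so it loses the target with probability $O(\sum_{h\ge h_0}h^{-2})$. For large $r_0$, the total is below $\delta$.

Suppose that the final window contains $N$, so that $|\hat N-N|<3\cdot4^h$. Either $h<h_0$, or $2^{2^{4^h}}<u\le N$ and hence $4^h<\log\log N$. This proves (1) of the lemma.

*Cost.* Let $r_N$ be the least $r\ge r_0$ with $4^{r^2}\ge N$. Every vote from $r_N$ onwards ends the climb with probability at least $1/2$. Hence
$$\mathbb E[2\rho^2]\le2r_N^2+O(r_N)\le\log N+O\bigl(\sqrt{\log(N+1)}\bigr).$$
The climb costs $O(\rho\log\rho)$ queries. Levels decrease geometrically in the descent. So, by Lemma 12, every descent costs at most $2\rho^2/C+O(\rho^{4/3})$, whether or not it is correct. Jensen's inequality now gives the bound on the expected cost. Finally, $\hat N=O(4^{\rho^2})$ on every run, which gives the bound on $\mathbb E[\log\hat N]$. ◀

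## 5 Unbounded Search with Limited Memory

### 5.1 Bounded Halting Weights

Lemma 10 does not prevent $b_j$ from growing or decaying exponentially in $j$, which would ruin either the accuracy or the speed of **Walk**. A small loss in success probability removes this difficulty.

▶ **Lemma 13.** *For each $0<s_1<s_0$, there are $a_*>0$ and a sequence $a$ with $a_*\le a_j\le1$ and $Ka\le a/s_1$.*

**Proof.** Lemma 10 gives $(K^r)_{ij}\le s_0^{-r}b_i/b_j$. By symmetry, $(K^r)_{ij}\le s_0^{-r}$. With $D=\sum_{l\in\mathbb Z}\Gamma^{-|l|/2}$, the triangle inequality gives
$$\sum_j(K^r)_{ij}\,\Gamma^{|i-j|/2}\le D^r .$$
Choose an integer $B$ with $\Gamma^{B/2}\ge D$. The entries of row $i$ of $K^r$ with $|i-j|>Br$ then sum to at most $1$. So every row sum is at most $(2Br+2)s_0^{-r}$.

Fix $r$ so large that this is at most $s_1^{-r}$, and put $a=\sum_{l=0}^{r-1}s_1^lK^l\mathbf 1$. This sequence is bounded and is at least $\mathbf 1$. Moreover,
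$$s_1Ka=a-\mathbf 1+s_1^rK^r\mathbf 1\le a.$$
Rescaling completes the proof. ◀

### 5.2 Algorithm LocateWalk

Let $S$, $s$ and $Q$ be as in Theorem 4. Build **Walk** with $s_0=\sigma(S)$. Choose $s_1<s_0$ and $\delta\in(0,1)$ with $(1-\delta)s_1>s$. Take $a$ from Lemma 13 and **Locate** from Lemma 11. For a large constant $J\ge3$, set
$$\varepsilon_j=\bigl(\log(j+J)\bigr)^{-1/2},\qquad\beta_j=\varepsilon_ja_j .$$

**Algorithm 3** **LocateWalk**.

```
1: with probability 1 − (1−Q)/s, halt and output 1
2: run Locate; in place of its output N̂, move to node x_N̂ of Walk
3: run Walk until it halts
```

**Proof of Theorem 4.** The nodes are those of **Locate** and those of **Walk**. So the density is $\omega(s_0)=S$, and the width is at most $\lceil S\rceil+1$.

*Success probability.* In this part, hidden constants are independent of $N$ and $J$. The sequence $\varepsilon_j$ decreases, and $(\log z)/z$ decreases for $z\ge3$. Consequently
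$$\varepsilon_j\le\varepsilon_N\,(1+|j-N|/J)\quad\text{for all }j.\tag{4}$$
It follows that
$$\frac{(K\beta)_N}{\beta_N}\le\frac1{s_1}+\frac1{Ja_*}\sum_j|j-N|\,\Gamma^{-|j-N|}=\frac1{s_1}+O(1/J).$$
By Lemma 9, once **Walk** reaches $x_N$, it succeeds with probability at least $s_1-O(1/J)$.

Suppose that $|\hat N-N|\le d$, where $d=A\log\log(N+3)$. Let $\theta$ be the time that the free walk takes to reach $x_N$. It starts within distance $\lceil S\rceil d$, and each step moves towards $x_N$ with probability $1-p$. Hoeffding's inequality gives $\mathbb E[\theta^2]=O(d^2)$. Every node $x_j$ visited on the way has $|j-N|\le\theta$. By (4), the probability of halting on the way is at most
$$\varepsilon_N\,\mathbb E[\theta(1+\theta)]=O\!\left(\frac{(\log\log(N+J))^2}{\sqrt{\log(N+J)}}\right).$$
This tends to $0$ as $J\to\infty$, uniformly in $N$. So for large $J$, Lines 2 and 3 succeed with probability at least $s$ for every target. Including Line 1, the success probability is at least $1-Q$.

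*Cost.* Now fix $J$, and let $k=\lceil S\rceil$. Divide the steps of **Walk** into groups of $k$. By Lemma 8, any $k$ consecutive answers *right* include one at some node $x_j$. Whatever the target and the past, the $l$th group therefore halts with probability at least $p^ka_*/\sqrt{\log(\hat N+J+lk)}$. Given $\hat N$, the expected cost of **Walk** is at most
$$k\sum_{l\ge0}\exp\!\left(-\frac{l\,p^ka_*}{\sqrt{\log(\hat N+J+lk)}}\right)=O\Bigl(\sqrt{\log(\hat N+J)}\Bigr).$$
By Lemma 11(3) and Jensen's inequality, its mean is $O(\sqrt{\log N})$. We add the cost in Lemma 11(2) and multiply by the probability $(1-Q)/s$ of passing Line 1. ◀

## 6 The Lower Bounds

The *outcome* of a run is its output, or a special symbol if it never halts. Let $P_N$ denote probability under target $N$. The first lemma is the Hellman–Cover bound [12] in the form we need. We include a proof because our searchers can halt and can be infinite.

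▶ **Lemma 14.** *If $w=w_{N+1}$ is finite, there is $\lambda>0$ such that every set $E$ of outcomes satisfies*
$$\lambda\Gamma^{-w}P_N(E)\le P_{N+1}(E)\le\lambda\Gamma^{w}P_N(E).$$
*In particular, the odds of $E$ under the two targets differ by a factor of at most $\Gamma^{2w}$.*

**Proof.** Replacing target $N$ by $N+1$ affects only the $w$ nodes labelled $N+1$. At each of them, the probability of *right* changes from $p$ to $1-p$. We make these changes one at a time, so it suffices to prove the inequalities with $w=1$ for a change at one node $v$.

Let $r$ be the probability of visiting $v$. Let $\nu^*$ be the sub-probability law of the outcome on runs that avoid $v$. Let $\nu^+$ and $\nu^-$ be the sub-probability laws of the outcome on continuations that never return to $v$, after the answers *right* and *left* at $v$, respectively. None of these depends on the answer probabilities at $v$.

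If $\nu^+=\nu^-=0$, the change has no effect on the outcome. Otherwise, when *right* has probability $\alpha\in(0,1)$ at $v$, splitting the run at its last visit to $v$ shows that the outcome has law
$$\nu^*+r\,\nu_\alpha/|\nu_\alpha|,\qquad\text{where }\nu_\alpha=\alpha\nu^++(1-\alpha)\nu^-$$
and $|\cdot|$ is total mass. We have $\nu_p/\Gamma\le\nu_{1-p}\le\Gamma\nu_p$. Put $\lambda=|\nu_p|/|\nu_{1-p}|$, which lies in $[1/\Gamma,\Gamma]$. The change multiplies the second term of the law by factors in $[\lambda/\Gamma,\lambda\Gamma]$. It multiplies the first term by $1$, which lies in the same interval. ◀

▶ **Lemma 15.** *Let $1/2<s<1$. If a searcher succeeds with probability at least $s$ on each of $m\ge2$ consecutive targets, then more than $(m-2)\,\omega(s)-1$ of its nodes are labelled by these targets.*

**Proof.** Let the targets be $a,\dots,b$. For $a\le N\le b$, put $x_N=\sum_{a<i\le N}w_i$, which we may assume is finite. Let $E_N$ be the event that the searcher outputs an index at most $N$.

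For $a\le N<b$, we have $P_N(E_N)\ge s$ and $P_{N+1}(E_N)\le1-s$. By Lemma 14, $P_N(E_N)<1$. So we can define a real $y_N$ by
$$P_N(E_N)=G(y_N-x_N).$$
The odds of $G(z)$ are $\Gamma^{2z}$. Hence Lemma 14 gives
$$P_{N+1}(E_N)\ge G(y_N-x_{N+1}).\tag{5}$$
For $a<N<b$, since $x_N$ is an integer,
$$s\le P_N(E_N)-P_N(E_{N-1})\le G(y_N-x_N)-G(y_{N-1}-x_N)\le\mu(y_{N-1},y_N).$$
Thus $y_N\ge T_s(y_{N-1})$. As $s>1/2$, we have $y_a>x_a=0$, and (5) gives $y_{b-1}<x_b$. By monotonicity and Fact 7(1),
$$x_b>y_{b-1}\ge T_s^{m-2}(0)>(m-2)\,\omega(s)-1.\qquad◀$$

Taking the targets $1,\dots,n$ and $s=1-Q$ proves the lower bound in Theorem 2. For the query bound, we show that a searcher short of memory must reach the neighbourhood of the target more often than it succeeds.

**Proof of Theorem 5.** Letting $n\to\infty$ in the bound just obtained gives $S\ge\omega(1-Q)$. Hence $\sigma(S)\ge1-Q>1/2$.

Fix $s\in(\sigma(S),1)$, so that $\omega(s)>S$. Choose $m$ with
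$$V:=(m-2)\,\omega(s)-1>mS.$$
Partition the indices into consecutive blocks of length $m$. Call a block *sparse* if at most $V$ nodes have their labels in it. Since the density is at most $S$, there is $\gamma>0$ such that, for all large $n$, at least $2\gamma n$ of the first $n$ blocks are sparse.

For a block $B$, let $F_B$ be the event that the run reaches an output in $B$ or a node labelled in $B$. Until then, all targets in $B$ give the same true answers. So neither $\alpha_B=P_N(F_B)$ nor the conditional law of the first such node or output depends on $N\in B$. Take this conditional law as a new initial distribution. The resulting searcher succeeds on every target in $B$ with probability at least $(1-Q)/\alpha_B$. By Lemma 15,
$$\alpha_B>(1-Q)/s\quad\text{for every sparse block }B.\tag{6}$$

We may assume that the leading constant is finite. Let $c$ be any larger number, and put $t=\lceil\log^2n\rceil$. Let $F_B^t$ be the event that $F_B$ occurs after at most $t$ queries, and let $P_*$ denote probability when all answers are fair coin tosses. A run meets at most $t+1$ blocks within $t$ queries, so $\sum_BP_*(F_B^t)\le t+1$. Hence, among blocks $\lfloor\gamma n\rfloor+1,\dots,n$, some sparse block $B$ has
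$$P_*(F_B^t)\le(t+1)/(\gamma n).$$
Fix $N\in B$. For large $n$, we have $\mathbb E_N[\tau]\le c\log(mn)$. So Markov's inequality and (6) give $P_N(F_B^t)\ge(1-Q)/s-o(1)$.

Each answer has relative entropy $C$ with respect to a fair coin. By the chain rule, the relative entropy of $P_N$ with respect to $P_*$, on runs truncated after $t$ queries, is $C\,\mathbb E_N[\min(\tau,t)]$. Data processing yields
$$C\,c\log(mn)\ge P_N(F_B^t)\log\frac1{P_*(F_B^t)}-1\ge\Bigl(\frac{1-Q}s-o(1)\Bigr)\log n .$$
Thus $c\ge(1-Q)/(sC)$. Letting $s$ decrease to $\sigma(S)$, and $c$ to the leading constant, completes the proof. ◀

## 7 Conclusion

For randomized searchers with fixed $p$ and $Q<1/2$, a single rotation number determines the least size on $n$ items up to an additive constant, and the infimum of the density on an unbounded domain. Its upper inverse $\sigma$ gives the price of limited memory: when $1-Q<\sigma(S)$, the infimum of the leading constant rises by exactly the factor $1/\sigma(S)$.

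Three questions remain open. First, we have not decided whether the infimum of the leading constant is attained, or whether density $S$ suffices at the boundary $1-Q=\sigma(S)$. Second, **LocateWalk** uses one extra node on a set of indices of density zero. Under a strict width limit $k\ge2$, with $Q>2/(\Gamma^{k-1}+1)$, we therefore only place the optimal constant between its values for densities $k$ and $k-1$. Third, **Walk** depends on rare random transitions. Our lower bounds also apply to deterministic searchers, but we do not know their exact memory cost.
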